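# Quantum Statistical Query Advantage with Symmetric Labels and Asymmetric Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels are invariant under a group, a classical statistical query (SQ) learner can make the inputs invariant too, by averaging its queries. A quantum statistical query (QSQ) learner has no such procedure. We determine what this costs. (i) Suppose the input distribution may exceed its group average by a factor $R$. For actions with many large orbits, quantum advantage at tolerance $\tau$ has a sharp threshold at $R\tau=1/2$. Below it there is an exponential separation, and above it every QSQ learner can be simulated classically, query for query. (ii) Suppose the distribution is arbitrary and all orbits have at least $g$ points. At constant accuracy, every QSQ learner can be simulated by polynomially many classical queries of tolerance $\Omega(\tau\min\{1,\sqrt{g\tau}\})$. Taking the trivial group shows that distribution-free QSQ and SQ learning are polynomially equivalent for every concept class. (iii) This tolerance is optimal up to a constant factor, for every $g$.

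## 1 Introduction

A learning problem can be symmetric in two ways. Its labels may be invariant under a group, as with a graph property. Its inputs may also be distributed symmetrically, which is a separate assumption: the vertices of a stored graph are seldom listed in random order. In the SQ model of Kearns [2], the second assumption is unnecessary, because data augmentation supplies it. In the QSQ model of Arunachalam, Grilo and Yuen [3], augmentation produces a mixture of translated quantum examples. This is generally different from the quantum example of the symmetrized distribution.

Nguyen, Kieferová and Abbas [1] compared the two models on invariant classes, building on the classical lower bounds of Kiani et al. [5]. They report a permutation-invariant separation, lower bounds in terms of orbit sizes, and a separation in tolerance. All their results use uniform inputs, so both kinds of symmetry are present, and they leave other distributions open. This suggests separating the two assumptions:

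> *If the labels are symmetric, how symmetric must the data be for a quantum advantage to survive?*

The earlier QSQ algorithms for parities, juntas and DNF formulas also use uniform inputs [3]. A tolerance separation for planted bicliques appears in [4]. For arbitrary distributions, Arunachalam and de Wolf [6] showed that quantum and classical PAC sample complexities agree up to constants. Their theorem does not compare statistical queries, since a class can need few samples and exponentially many queries. To our knowledge, no general simulation of QSQ learning by SQ learning was known.

### 1.1 Our results

**A sharp threshold in the asymmetry of the data.** We first fix the probability of every orbit and let the distribution vary inside orbits, with density at most $R$ times the symmetric one.

**Theorem 1** (Informal; see Theorem 4). *Consider any action with sufficiently large orbits, none of which has large probability. If $2R\tau<1-\Omega(1)$, some invariant class exponentially separates QSQ from SQ. If $2R\tau>1+\Omega(1)$, every QSQ learner for an invariant class has a classical simulation with the same number of queries and tolerance $\Omega(\tau)$.*

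**A simulation under arbitrary distributions.** We next remove all assumptions on the distribution and allow orbits of any size.

**Theorem 2** (Informal; see Theorem 5). *Suppose every orbit has at least $g$ points. At constant accuracy, a distribution-free QSQ learner for an invariant class, using $q$ queries of tolerance $\tau$, can be simulated with $\mathrm{poly}(q/\tau)$ classical queries of tolerance*
$$\Omega\big(\tau\min\{1,\sqrt{g\tau}\}\big).$$

With $g=1$, this covers every concept class, at classical tolerance $\Omega(\tau^{3/2})$. The overhead does not depend on the size of the domain.

**Optimality.** The remaining advantage is attained by a quantum learner that finds a hidden symmetry.

**Theorem 3** (Informal; see Theorem 6). *For every $g$, the tolerance in Theorem 2 is optimal up to a constant factor among simulations with polynomial query overhead.*

Thus the largest distribution-free quantum gain in tolerance is $\Theta(\max\{1,(g\tau)^{-1/2}\})$. A known symmetry reduces this gain, and orbits of size $1/\tau$ eliminate it.

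Our proofs thin the input distribution at random, which removes most of the coherence that a fixed observable can see. The same effect underlies the pseudorandomness of subset states [7, 8]. An SQ learner cannot draw a sample, so the thinned distribution exists only in our analysis. We handle heavy orbits separately, as Feldman [9] does with heavy points, using reconstruction in the style of Dinur and Nissim [10]. Our quantum learners adapt the parity learner of [3]. For other work on detecting symmetry from quantum data, see [15, 16].

We use the phase-kickback decomposition employed in [1], but none of its theorems. Its exact-learning claim for the graph class needs qualification: the concepts $g_\emptyset$ and $g_{\{1\}}$ there differ on at most an $n2^{-n}$ fraction of graphs, so queries of constant tolerance cannot distinguish them.

## 2 Background

### 2.1 Notation

A finite group $G$ acts on a finite set $\mathcal X$ through an action $\rho$. The set of orbits is $\mathcal O_\rho$, and $\mathcal C_\rho$ is the class of all invariant functions $f:\mathcal X\to\{0,1\}$. For a distribution $D$, let $\bar D$ be the law of $\pi x$, where $x\sim D$ and $\pi\in G$ is uniform. The error of $h$ against the target $f$ is $\mathrm{err}_D(h)=D\{h\ne f\}$.

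An observable $M$ is a Hermitian matrix with $\|M\|\le1$. Its diagonal is $\phi_M(x,b)=\langle x,b|M|x,b\rangle$. We write $|\pm\rangle=(|0\rangle\pm|1\rangle)/\sqrt2$. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants.

### 2.2 Quantum Statistical Queries Model

Given $\phi:\mathcal X\times\{0,1\}\to[-1,1]$, the oracle $\mathsf{Stat}(\tau)$ returns $\mathbb E_D\,\phi(x,f(x))$ to within $\tau$. Given an observable $M$, the oracle $\mathsf{Qstat}(\tau)$ returns $\langle\psi_{D,f}|M|\psi_{D,f}\rangle$ to within $\tau$, where
$$|\psi_{D,f}\rangle=\sum_x\sqrt{D(x)}\,|x,f(x)\rangle .$$
Diagonal observables implement classical queries. An oracle may choose among valid answers using its own randomness and all queries so far.

**Definition 1.** A *$(q,\tau,\varepsilon)$-learner* for $\mathcal C$ over a family $\mathfrak D$ is a randomized algorithm that makes at most $q\ge1$ queries of tolerance $\tau$ and outputs $h:\mathcal X\to\{0,1\}$. We require $\mathbb E\,\mathrm{err}_D(h)\le\varepsilon$ for every $f\in\mathcal C$, every $D\in\mathfrak D$ and every valid oracle. The learner is *distribution-free* if $\mathfrak D$ contains all distributions.

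We may assume that a learner outputs some hypothesis even on invalid answers. As in [1], we count queries and do not restrict computation.

**Fact 1** (Classical symmetrization). *For invariant targets, an SQ learner under $\bar D$ gives an SQ learner under $D$ with the same parameters.*

Indeed, replace each query by $\mathbb E_\pi\phi(\pi x,b)$, and replace the output by $h\circ\pi$ for uniform $\pi$.

We use four lemmas, proved in Appendix A.1.

**Lemma 1** (Change of distribution). *Fix $f\in\mathcal C$. Run a $(q,\tau,\varepsilon)$ QSQ learner for $\mathcal C$ over $\mathfrak D$ with any oracle, possibly invalid, and let $h$ be its output. Let $D'\in\mathfrak D$ be random and independent of this run. If all answers are valid for $(D',f)$ with probability at least $1-\beta$, then $\mathbb E\,\mathrm{err}_{D'}(h)\le\varepsilon+\beta$.*

**Lemma 2** (Thinned examples). *Let $(\xi_x)$ be independent and nonnegative, with $\sum_x\mathbb E\xi_x^2=1$. Suppose each $\xi_x$ is either constant or bounded by $m^{-1/2}$. Put $|\xi\rangle=\sum_x\xi_x|x,f(x)\rangle$ and $|\mu\rangle=\mathbb E|\xi\rangle$. For every observable $M$,*
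$$\mathbb E\langle\xi|M|\xi\rangle=\langle\mu|M|\mu\rangle+\sum_x\mathrm{Var}(\xi_x)\,\phi_M(x,f(x)).\tag{1}$$
*For $0<t\le1$, the probability that $\langle\xi|M|\xi\rangle$ differs from this mean by more than $t$ is at most $6e^{-mt^2/576}$.*

**Lemma 3** (Reconstruction). *Let $\iota:\mathcal X\times\{0,1\}\to[N]$ be known, let $v$ be the law of $\iota(x,f(x))$, and let $\ell\ge1$. With $N^2e^{O(\ell)}$ queries to $\mathsf{Stat}(\sigma)$, one can always find a probability vector $\hat v$ such that, for some $z,z'$,*
$$v-\hat v=z+z',\qquad \|z\|_1+\sqrt\ell\,\|z'\|_2\le C_1\sigma .$$

**Lemma 4** (Standard SQ lower bound; cf. [2, 14]). *Fix $D$ and draw $f\in\mathcal C$ at random. Suppose every fixed hypothesis has expected error at least $\varepsilon_0$, and*
$$\mathbb P_f\big[\,|\mathbb E_D(-1)^{f(x)}\varphi(x)|>\sigma\,\big]\le\beta\qquad\text{for all }\varphi:\mathcal X\to[-1,1].$$
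*Then every $(q,\sigma,\varepsilon)$ SQ learner under $D$ has $q\ge(\varepsilon_0-\varepsilon)/\beta$.*

## 3 Main Results

Section 3.1 treats bounded asymmetry with known orbit probabilities. Section 3.2 treats arbitrary distributions, and Section 3.3 proves optimality. Complete proofs are in Appendix A.

### 3.1 Learning under bounded asymmetry

For a known invariant distribution $P$ and $R\ge1$, define
$$\mathfrak D_R(P)=\{D:\ \bar D=P,\ D(x)\le RP(x)\text{ for all }x\}.$$
Two parameters describe the orbits:
$$p_{\max}=\max_{O\in\mathcal O_\rho}P(O),\qquad \frac1{g_P}=\sum_{O\in\mathcal O_\rho}\frac{P(O)}{|O|}.$$
For uniform $P$, the parameter $g_P$ is the average orbit size $|\mathcal X|/|\mathcal O_\rho|$.

**Theorem 4** (Sharp threshold). *Let $\alpha,\tau,\gamma\in(0,1]$.*

*(a) Suppose $2R\tau\ge1+\alpha$ and $g_P\ge C\alpha^{-4}\tau^{-5}\gamma^{-2}\ln(2q)$. If $\mathcal C\subseteq\mathcal C_\rho$ has a $(q,\tau,\varepsilon)$ QSQ learner over $\mathfrak D_R(P)$, then it has a $(q,\alpha^2\tau/136,\varepsilon+\gamma)$ SQ learner over all $D$ with $\bar D=P$.*

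*(b) Suppose $2R\tau<1-\alpha$ and $p_{\max}\le\alpha/8$. Then some $\mathcal C\subseteq\mathcal C_\rho$ is exactly learnable over $\mathfrak D_R(P)$ with at most $\log_2(1/p_{\max})$ queries to $\mathsf{Qstat}(\tau)$. Every $(q,\sigma,1/4)$ SQ learner for this class under $P$ has $q\ge\alpha\sigma^2/(32p_{\max})$.*

*Proof sketch.* Keep each point with probability $1/R$ and multiply its mass by $R$. By Lemma 2, a query on the resulting state is close to $1-1/R$ times its classical diagonal value, plus $1/R$ times its value on $\psi_{P,f}$. Phase kickback splits the latter into a known constant, a term linear in $(-1)^f$, and a quadratic term of magnitude at most $1/2$. A classical query estimates the linear term. Omitting the quadratic term costs at most $1/(2R)$.

Conversely, every distribution in $\mathfrak D_R(P)$ retains a signal of nearly this size for parities of an index assigned to each orbit. See Appendix A.2. ∎

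**Remark 1.** For vertex permutations of uniform directed graphs, $g_P=(1-o(1))n!$ and $p_{\max}\le n!\,2^{-n^2}$. At constant tolerance below the threshold, $O(n^2)$ quantum queries can replace $2^{\Omega(n^2)}$ classical ones. Above it, even learners making exponentially many queries are simulated query for query. The tolerance in part (a) does not depend on $\gamma$, so on large orbits it also rules out tolerance separations at high accuracy.

### 3.2 Learning under arbitrary distributions

**Theorem 5** (Distribution-free simulation). *Suppose every orbit has at least $g\ge1$ points, and let $\tau,\gamma\in(0,1]$. If $\mathcal C\subseteq\mathcal C_\rho$ has a distribution-free $(q,\tau,\varepsilon)$ QSQ learner, then it has a distribution-free SQ learner with*
$$\Big(\frac{2q}{\gamma\tau}\Big)^{O(1)}\text{ queries},\qquad\text{tolerance }c\gamma\tau\min\{1,\sqrt{g\tau}\},\qquad\text{error }(1+\tau)\varepsilon+\gamma .$$

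*Proof sketch.* Ignore logarithms and take $\gamma$ constant. Thinning to about $m=\tau^{-2}$ points preserves classical averages to within $\tau$. If every point has mass below $\tau/m=\tau^3$, it also reduces the coherent part of every query below $\tau$.

After symmetrization, only orbits of mass above $g\tau^3$ violate this condition. Lemma 3 recovers most of their labels at tolerance $\sqrt{g\tau^3}$. We run the quantum learner on the remaining distribution and answer each observable using its diagonal. See Appendix A.3. ∎

**Corollary 1.** *For every concept class, distribution-free learnability with polynomially many queries of inverse-polynomial tolerance is the same in the QSQ and SQ models. At error $1/10$, distribution-free QSQ learning requires $q/\tau=2^{\Omega(n)}$ for parities. It requires $q/\tau=n^{\Omega(\log n)}$ for $\lfloor\log_2 n\rfloor$-juntas and for polynomial-size DNF formulas.*

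*Proof.* Apply Theorem 5 with the trivial group. For the lower bounds, take $\gamma=1/20$, which gives classical error at most $1/4$. A class containing $d$ distinct parities satisfies Lemma 4 under uniform inputs, with $\beta=1/(d\sigma^2)$ and $\varepsilon_0=\frac12-\frac1{2\sqrt d}$, by Parseval's identity. The listed classes contain $2^n$ or $\binom n{\lfloor\log_2n\rfloor}$ parities. ∎

Hence none of the three uniform-distribution algorithms of [3] has a distribution-free counterpart, even with arbitrary observables.

### 3.3 Optimal advantage in the tolerance parameter

**Theorem 6** (Optimality). *Fix $\varepsilon\in(0,1/10]$. There are $\tau_0,B>0$, depending only on $\varepsilon$, such that the following holds for every $\tau\le\tau_0$ and every integer $g\ge1$. There is an action whose orbits all have size $g$, and a class $\mathcal C\subseteq\mathcal C_\rho$, such that:*

*(a) $\mathcal C$ has a distribution-free $(\tau^{-O(1)},\tau,\varepsilon)$ QSQ learner.*

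*(b) For every $\Lambda\ge1$, an SQ learner with tolerance $B\Lambda\tau\min\{1,\sqrt{g\tau}\}$ and error at most $1/4$ needs at least $\tau^{-\log_2\Lambda}/16$ queries, even under uniform inputs.*

*Proof sketch.* Index the orbits by $(u,y)\in\mathbb F_2^L\times\mathbb F_2^r$ and use the functions
$$f_{A,F}(u,y)=u\cdot A(y)+F(y),$$
where $A$ is affine and $F$ is arbitrary. Translating $u$ by $a$ and adding $a\cdot A(y)$ to the label is a hidden symmetry of the target. When $2^Lg$ is below $1/\tau$, quantum queries find an adequate substitute for $A$ under any distribution. This leaves $2^r\approx\tau^{-2}$ labels to reconstruct. A moment bound shows that a classical learner needs the precision appropriate to all $2^{L+r}$ orbits. See Appendix A.4. ∎

**Discussion.** If $\Lambda$ grows without bound, the cost in part (b) is superpolynomial in $1/\tau$. Theorems 5 and 6 therefore match without a logarithmic gap. At $g=1$, the optimal exponent is $3/2$. The quadratic tolerance gap in [1] is consistent with this, because it concerns concepts at distance about $\tau^2$ and so requires vanishing error.

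## 4 Conclusion and Open Problems

On large orbits, a QSQ advantage for invariant labels can survive asymmetry in the data up to density ratio $1/(2\tau)$, and no further. Under arbitrary distributions, only a polynomial gain in tolerance remains. At constant accuracy, the orbit size determines that gain up to a constant factor.

Three questions remain. We have not determined the optimal dependence on accuracy in Theorem 5. We have not optimized the orbit size required in Theorem 4(a). Finally, our results concern query complexity, and we do not know when the simulation can also run in classical polynomial time.

## Appendix A: Deferred Proofs

### A.1 Proofs of Lemmas 1–4

**Lemma 1.** Fix $D'$. Modify the oracle by replacing each invalid answer with the exact expectation for $(D',f)$. The modified run has expected error at most $\varepsilon$. Using the same randomness, the two runs agree unless the original contains an invalid answer. Average over $D'$. ∎

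**Lemma 2.** Equation (1) follows from independence. For concentration we follow the decoupling proof of the Hanson–Wright inequality [12]. The condition $\sum_x\mathbb E\xi_x^2=1$ removes the dependence on dimension.

Let $S_{xx'}=\mathrm{Re}\langle x,f(x)|M|x',f(x')\rangle$, and let $J$ be $S$ with its diagonal set to zero. Then $\|S\|\le1$ and $\|J\|\le2$. With $\zeta=\xi-\mu$, the deviation from the mean is
$$\sum_xS_{xx}(\xi_x^2-\mathbb E\xi_x^2)+2\langle J\mu,\zeta\rangle+\langle\zeta,J\zeta\rangle .$$
We bound the probability that each term exceeds $t/3$ in magnitude.

The first term has independent summands bounded by $1/m$ and total variance at most $1/m$. Bernstein's inequality gives probability at most $2e^{-mt^2/20}$.

Hoeffding's lemma gives $\mathbb Ee^{\langle a,\zeta\rangle}\le e^{\|a\|^2/(8m)}$ for all real vectors $a$. Since $\|2J\mu\|\le4$, the probability for the second term is at most $2e^{-mt^2/72}$.

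For the third term, let $\zeta'$ be an independent copy of $\zeta$. Decoupling [13, Theorem 6.1.1] states that $\mathbb E\Psi(\langle\zeta,J\zeta\rangle)\le\mathbb E\Psi(4\langle\zeta,J\zeta'\rangle)$ when $\Psi$ is convex, $J$ has zero diagonal, and the coordinates of $\zeta$ are independent and centered. Hence
$$\mathbb Ee^{\lambda\langle\zeta,J\zeta\rangle}\le\mathbb Ee^{4\lambda\langle\zeta,J\zeta'\rangle}\le\mathbb Ee^{8\lambda^2\|\zeta'\|^2/m}\le e^{16\lambda^2/m}\qquad(|\lambda|\le m/3).$$
The last step uses $\zeta_x^2\le1/m$, the inequality $e^s\le1+2s$ on $[0,1]$, and $\sum_x\mathbb E\zeta_x^2\le1$. Taking $\lambda=\pm mt/96$ gives probability at most $2e^{-mt^2/576}$. A union bound completes the proof. ∎

**Lemma 3.** Put $K(w)=\min\{\|z\|_1+\sqrt\ell\|z'\|_2:z+z'=w\}$. Montgomery-Smith [11] proved that, for nonzero $w$ and uniform $a\in\{\pm1\}^N$,
$$\mathbb P\big[\langle a,w\rangle>K(w)/C\big]\ge e^{-C\ell}/C .$$
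Each such event is the intersection of the cube with a halfspace, and there are only $2^{O(N^2)}$ such intersections. By a union bound, some list of $N^2e^{O(\ell)}$ sign vectors meets all these events.

Query $a_{\iota(x,b)}$ for each $a$ in the list. Choose any probability vector $\hat v$ consistent with all answers to within $\sigma$; one exists because $v$ is consistent. Then $|\langle a,v-\hat v\rangle|\le2\sigma$ throughout the list, so $K(v-\hat v)\le2C\sigma$. ∎

**Lemma 4.** Write each query as $\phi_0(x)+(-1)^b\phi_1(x)$, where $|\phi_1|\le1$, and answer $\mathbb E_D\phi_0$. This run is independent of $f$, so its expected error is at least $\varepsilon_0$. Its answers are valid except with probability at most $q\beta$. The coupling in Lemma 1 gives $\varepsilon_0\le\varepsilon+q\beta$. ∎

### A.2 Proof of Theorem 4

**Part (a).** Replace $R$ by $\min\{R,1/\tau\}$, which preserves the hypotheses. Put $\eta=\alpha\tau/8$ and $m=g_P/R\ge g_P\tau$. Then
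$$\frac1{2R}+4\eta\le\frac{\tau}{1+\alpha}+\frac{\alpha\tau}2\le\tau.\tag{2}$$
By Fact 1, it suffices to construct an SQ learner under $P$.

*The simulation.* Write $\psi=\psi_{P,f}=\psi_++\psi_-$, where
$$|\psi_+\rangle=\sum_x\sqrt{P(x)/2}\,|x,+\rangle,\qquad|\psi_-\rangle=\sum_x(-1)^{f(x)}\sqrt{P(x)/2}\,|x,-\rangle .$$
Both vectors have squared norm $1/2$, and $\psi_+$ is known. Given a query $M$, define
$$u(x)=\sqrt{2/P(x)}\;\mathrm{Re}\langle\psi_+|M|x,-\rangle$$
on the support of $P$, and set $u=0$ elsewhere. Then
$$2\,\mathrm{Re}\langle\psi_+|M|\psi_-\rangle=\mathbb E_P[(-1)^fu],\qquad\mathbb E_Pu^2\le2\|M\psi_+\|^2\le1.$$
Let $\tilde u=u\,\mathbf 1\{|u|\le16/\alpha\}$, so that $\mathbb E_P|u-\tilde u|\le\alpha/16$. The function
$$\phi(x,b)=(1-1/R)\,\phi_M(x,b)+(-1)^b\tilde u(x)/R$$
is bounded by $17/\alpha$. One rescaled query of tolerance $\alpha^2\tau/136$ estimates its mean to within $\eta$. Add $\langle\psi_+|M|\psi_+\rangle/R$ and pass the result to the quantum learner. At the end, return that learner's hypothesis $h$.

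Truncation costs at most $\alpha/(16R)\le\eta$, and $|\langle\psi_-|M|\psi_-\rangle|\le1/2$. Each answer is therefore within $1/(2R)+2\eta$ of
$$E_M=\frac1R\langle\psi|M|\psi\rangle+\Big(1-\frac1R\Big)\mathbb E_P\,\phi_M(x,f(x)).$$

*A distribution that explains the answers.* Independently of the run and of each other, let $\xi_x=\sqrt{RP(x)}$ with probability $1/R$, and let $\xi_x=0$ otherwise. Since $P(x)\le1/g_P$, Lemma 2 applies with parameter $m$. Equation (1) gives $\mathbb E\langle\xi|M|\xi\rangle=E_M$.

The measure $w(x)=\xi_x^2$ satisfies $0\le w\le RP$. Within each orbit $O$, either add or remove mass until the total is $P(O)$, preserving these inequalities. This is possible because $R\ge1$. We obtain $D'\in\mathfrak D_R(P)$ with $\|D'-w\|_1=\sum_O|w(O)-P(O)|$. Since $\mathrm{Var}\,w(O)\le RP(O)^2/|O|$, Jensen's inequality gives
$$\mathbb E\|D'-w\|_1\le\sum_OP(O)\sqrt{R/|O|}\le m^{-1/2}.$$

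We have $\|\psi_{D',f}-\xi\|^2\le\|D'-w\|_1$. If the right side is at most $\eta^2/9$, every observable has values within $\eta$ of each other on these two vectors. By (2), Lemma 2 and Markov's inequality, all answers are valid for $(D',f)$ except with probability at most
$$\beta=6qe^{-m\eta^2/576}+\frac9{\eta^2\sqrt m}.$$
The union bound applies to adaptive queries because the entire run is independent of $\xi$.

Finally, $\mathbb Ew=P$ and $h$ is independent of $w$. Lemma 1 yields
$$\mathbb E\,\mathrm{err}_P(h)=\mathbb E\,w\{h\ne f\}\le\varepsilon+\beta+m^{-1/2}.$$
As $m\ge C\ln(2q)/(\alpha^4\tau^4\gamma^2)$, this is at most $\varepsilon+\gamma$ for sufficiently large $C$.

**Part (b).** Let $d=\lfloor\log_2(\alpha/p_{\max})\rfloor\ge3$. Distribute the orbits among cells $V_k$, $k\in\mathbb F_2^d$, always adding the next orbit to a lightest cell. Cell masses differ by at most $p_{\max}\le\alpha2^{-d}$, so each lies between $(1-\alpha)2^{-d}$ and $(1+\alpha)2^{-d}$. For $s\in\mathbb F_2^d$, let $f_s=s\cdot k$ on $V_k$, and let $\mathcal C=\{f_s\}$.

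*Quantum learnability.* Define
$$|V_k\rangle=\sum_{x\in V_k}\sqrt{\frac{P(x)}{P(V_k)}}\,|x\rangle,\qquad M_i=\sum_k|V_{k+e_i}\rangle\langle V_k|\otimes|-\rangle\langle-| .$$
Each $M_i$ is an observable. For $D\in\mathfrak D_R(P)$, the relations $P\ge D/R$ and $D(V_k)=P(V_k)$ imply
$$\omega_k:=\sum_{x\in V_k}\sqrt{\frac{P(x)D(x)}{P(V_k)}}\ge\sqrt{\frac{P(V_k)}R}.$$
The expectation of $M_i$ is $\frac12(-1)^{s_i}\sum_k\omega_k\omega_{k+e_i}$. Its magnitude is at least $(1-\alpha)/(2R)>\tau$, so the sign of the answer reveals $s_i$.

*Classical hardness.* Draw $s$ uniformly. Every fixed hypothesis has expected error at least $(1-P(V_0))/2\ge3/8$. For $|\varphi|\le1$, orthogonality gives
$$\mathbb E_s\big(\mathbb E_P(-1)^{f_s}\varphi\big)^2\le\sum_kP(V_k)^2\le2^{1-d}.$$
Lemma 4 with $\beta=2^{1-d}/\sigma^2$ gives $q\ge\sigma^22^d/16\ge\alpha\sigma^2/(32p_{\max})$. ∎

### A.3 Proof of Theorem 5

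By Fact 1, we may assume that the unknown $D$ is invariant. Set
$$\ell=\ln\frac{100q}{\gamma\tau},\qquad m=\frac{18432\,\ell}{\tau^2},\qquad\theta=\frac{\gamma g\tau}{240m},\qquad W=\Big\lceil\frac{64}{\gamma^2\theta}\Big\rceil,$$
and let $\sigma=c\gamma\tau\min\{1,\sqrt{g\tau}\}$.

**Step 1: reconstruction.** Assign each orbit independently to a uniform bucket in $[W]$. Let $v(k,b)$ be the probability under $D$ of bucket $k$ and label $b$. Apply Lemma 3 to obtain $\hat v$ with $v-\hat v=z+z'$. We have $\sigma\le c\gamma\tau$ and $\sigma^2/\ell=O(c^2\gamma\theta)$. A sufficiently small absolute $c$ therefore ensures
$$\sigma\le\frac{\gamma\tau}{1000},\qquad\|z\|_1\le\frac{\gamma\tau}{1000},\qquad\|z'\|_2^2\le\frac{\gamma\theta}{1000}.\tag{3}$$

**Step 2: heavy buckets.** Let $b_k$ maximize $\hat v(k,b)$, and put $H=\{k:\hat v(k,b_k)\ge\theta\}$. Then $|H|\le1/\theta$. Predict $b_k$ on each bucket $k\in H$.

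For such a bucket, write $a=\hat v(k,b_k)$ and $\Delta_k=\max_b|v(k,b)-\hat v(k,b)|$. Its error is $v(k,1-b_k)$, and there are two cases.

- If $\Delta_k\le a/2$, then $v(k,1-b_k)\le3a/2\le3v(k,b_k)$. The error is at most $3\min_bv(k,b)$.
- If $\Delta_k>a/2$, the error is at most $a+\Delta_k\le3\Delta_k$, and $\Delta_k>\theta/2$.

Any coordinate with $|z_i+z_i'|>\theta/2$ satisfies $|z_i+z_i'|\le2|z_i|+8(z_i')^2/\theta$, as one sees by considering which summand is larger in magnitude. By Cauchy–Schwarz, the total error on $H$ is at most
$$3\Big(\frac1\theta\sum_{k\in[W]}v(k,0)v(k,1)\Big)^{1/2}+6\|z\|_1+\frac{24\|z'\|_2^2}\theta .$$
Points with different labels belong to different orbits, so they share a bucket with probability $1/W$. Hence $\mathbb E\sum_kv(k,0)v(k,1)\le1/(4W)$. By (3), the expected error on $H$ is at most $3\gamma/16+3\gamma/100\le\gamma/4$.

**Step 3: the remaining distribution.** Let $U$ be the set of points in buckets outside $H$. Query $w=D(U)$ and call the answer $\hat w$. If $\hat w\le\gamma/4$, predict zero on $U$. This costs at most $\gamma/2$ and finishes the algorithm.

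Otherwise $w\ge\gamma/5$. Condition on everything so far, and put
$$Q=D(\,\cdot\mid U),\qquad\kappa=\sum_xQ(x)\min\{1,mQ(x)\}.$$
We claim that $\kappa\le\tau/8$.

Suppose $x\in U$ has bucket–label pair $i$. Its whole orbit has that pair, so invariance gives $Q(x)\le v_i/(gw)$. Also $\hat v_i<\theta$, and hence $v_i\le3\max\{\theta,|z_i|,|z_i'|\}$. Split the pairs outside $H$ according to which entry attains this maximum. Summing over these pairs, whose masses total $w$, we get
$$\kappa\le\sum_{i}\frac{v_i}w\min\Big\{1,\frac{mv_i}{gw}\Big\}\le\frac{3m\theta}{gw}+\frac{3\|z\|_1}w+\frac{9m\|z'\|_2^2}{gw^2}\le\frac\tau{16}+\frac{15\tau}{1000}+\frac\tau{1000}\le\frac\tau8 .$$

**Step 4: simulation.** Run the quantum learner with fresh randomness. When it asks $M$, query $\mathbf 1_U\phi_M$, divide the answer by $\hat w$, and return the quotient. This is within $2\sigma/\hat w\le\tau/4$ of $\mathbb E_Q\,\phi_M(x,f(x))$. Use its final hypothesis $h$ on $U$.

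For the analysis, choose independent variables $\xi_x$, independently of this run, as follows.

- If $mQ(x)\ge1$, put $\xi_x=\sqrt{Q(x)}$.
- Otherwise put $\xi_x=m^{-1/2}$ with probability $mQ(x)$, and $\xi_x=0$ with the remaining probability.

Then $\mathbb E\xi_x^2=Q(x)$ and $\|\mu\|^2=\kappa$. Equation (1) gives
$$\big|\mathbb E\langle\xi|M|\xi\rangle-\mathbb E_Q\,\phi_M(x,f(x))\big|\le2\kappa\le\tau/4 .$$

Let $T=\|\xi\|^2$ and $D'(x)=\xi_x^2/T$, taking $D'=Q$ if $T=0$. Replacing $\xi$ by $\psi_{D',f}$ changes the value of an observable by at most $|T-1|$.

Apply Lemma 2 with $t=\tau/4$ to each query and to the identity. On the resulting event, the four errors (classical estimation, coherent part, fluctuation and normalization) are each at most $\tau/4$. Thus all answers are valid for $(D',f)$, and $|T-1|\le\tau/4$, except with probability at most
$$\beta=6(q+1)e^{-2\ell}\le\gamma^2/800 .$$

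Lemma 1 gives $\mathbb E\,\mathrm{err}_{D'}(h)\le\varepsilon+\beta$. Also $\mathbb ET^2\le1+1/m\le2$. By independence and Cauchy–Schwarz,
$$\mathbb E\,\mathrm{err}_Q(h)=\mathbb E[T\,\mathrm{err}_{D'}(h)]\le(1+\tau/4)(\varepsilon+\beta)+\sqrt{2\beta}\le(1+\tau)\varepsilon+\gamma/2 .$$
Adding the error on the heavy buckets proves the accuracy bound.

The algorithm makes $4W^2e^{O(\ell)}+q+1$ queries. Since $W=O(\ell/(\gamma\tau)^3)$, this is $(2q/(\gamma\tau))^{O(1)}$. ∎

### A.4 Proof of Theorem 6

Let $r$ and $L$ be the largest integers satisfying
$$C_1\tau\sqrt{2^{r+1}/r}\le\varepsilon/2,\qquad2^L\le\max\{1,\varepsilon/(4g\tau)\}.$$
Then $2^r/r=\Theta(\varepsilon^2/\tau^2)$. For sufficiently small $\tau_0$ and suitable $B$, it follows that
$$\tau^{-2}\le2^r\le\tau^{-3},\qquad0\le L\le r/2,\qquad\sqrt{r2^{-L-r}}\le B\tau\min\{1,\sqrt{g\tau}\}.\tag{4}$$

Let $G=\mathbb Z_g$ translate the last coordinate of $\mathcal X=\mathbb F_2^L\times\mathbb F_2^r\times\mathbb Z_g$. Denote the orbits by $O_{u,y}$. The class consists of the functions equal to $u\cdot A(y)+F(y)$ on $O_{u,y}$, where $A:\mathbb F_2^r\to\mathbb F_2^L$ is affine and $F:\mathbb F_2^r\to\mathbb F_2$ is arbitrary.

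**Quantum learnability.** Fix any $D$. Let $|O_{u,y}\rangle$ be the uniform superposition over the orbit, and put
$$\omega_{u,y}=g^{-1/2}\sum_{x\in O_{u,y}}\sqrt{D(x)}\ \ge\ \sqrt{D(O_{u,y})/g}.$$
For every $a\in\mathbb F_2^L$ and every affine $\lambda:\mathbb F_2^r\to\mathbb F_2$, query the observable
$$M_{a,\lambda}=\sum_{u,y}(-1)^{\lambda(y)}|O_{u+a,y}\rangle\langle O_{u,y}|\otimes|-\rangle\langle-| .$$
Its expectation is
$$\frac12\sum_{u,y}(-1)^{\lambda(y)+a\cdot A(y)}\,\omega_{u,y}\,\omega_{u+a,y}.$$
For each $a$, this is maximized by $\lambda=a\cdot A$.

Choose an affine $A'$ such that, for every $a$, the answer at $\lambda=a\cdot A'$ is within $2\tau$ of the largest answer for that $a$. The true $A$ qualifies, so a choice exists. The exact expectations at $a\cdot A$ and $a\cdot A'$ then differ by at most $4\tau$. With $\delta=A+A'$, this says
$$\sum_{y:\,a\cdot\delta(y)=1}\ \sum_u\omega_{u,y}\,\omega_{u+a,y}\le4\tau\qquad\text{for every }a.\tag{5}$$

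Consider the corrected label $f'(u,y)=f(u,y)+u\cdot A'(y)=u\cdot\delta(y)+F(y)$. Let $v(y,b)$ be the joint law of $y$ and $f'$ under $D$, and put
$$S_{y,b}=\sum_{u:\,f'(u,y)=b}\omega_{u,y}\ \ge\ \sqrt{v(y,b)/g}.$$
The corrected labels at $(u,y)$ and $(u+a,y)$ differ exactly when $a\cdot\delta(y)=1$. Summing (5) over $a$ therefore gives $2\sum_yS_{y,0}S_{y,1}\le4\tau2^L$. If $L\ge1$, it follows that
$$\sum_y\min_bv(y,b)\le\sum_y\sqrt{v(y,0)v(y,1)}\le2^{L+1}g\tau\le\varepsilon/2 .$$
If $L=0$, the left side is zero.

Apply Lemma 3 to $v$ with $N=2^{r+1}$, $\ell=r$ and tolerance $\tau$. It gives
$$\|v-\hat v\|_1\le C_1\tau\sqrt{2^{r+1}/r}\le\varepsilon/2 .$$
Let $F'(y)$ maximize $\hat v(y,b)$ over $b$, and output $f_{A',F'}$. Its error is at most $\sum_y\min_bv(y,b)+\|v-\hat v\|_1\le\varepsilon$. By (4), the number of queries is $2^{L+r+1}+2^{O(r)}=\tau^{-O(1)}$.

**Classical hardness.** Take $D$ uniform, and choose $A$ and $F$ uniformly and independently. Every fixed hypothesis has expected error $1/2$. By (4), it suffices to consider tolerance $\sigma=\Lambda\sqrt{r2^{-L-r}}$.

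Fix $\varphi:\mathcal X\to[-1,1]$ and average it over each orbit. Put $\hat\varphi_y(s)=\mathbb E_u(-1)^{u\cdot s}\varphi(u,y)$. Parseval's identity gives $\sum_s\hat\varphi_y(s)^2\le1$. Define
$$Z=\mathbb E_D(-1)^f\varphi=2^{-r}\sum_y(-1)^{F(y)}\hat\varphi_y(A(y)),\qquad V=2^{-r}\sum_y\hat\varphi_y(A(y))^2 .$$

We bound the $k$th moment of $V$ for $k=r-L\ge r/2$. Draw independent uniform $y_1,\dots,y_k$, and call $j$ *fresh* if $y_j$ lies outside the affine hull of its predecessors. The values of $A$ at fresh points are independent and uniform. Bounding the other factors by one gives
$$\mathbb E_A\prod_{j=1}^k\hat\varphi_{y_j}(A(y_j))^2\le2^{-L\cdot\#\{\text{fresh }j\}}.$$
The first index is fresh. Given its predecessors, an index $j\ge2$ fails to be fresh with probability at most $2^{j-2-r}$. Therefore
$$\mathbb E_AV^k\le2^{-Lk}\prod_{j=2}^k\big(1+2^{L+j-2-r}\big)\le2^{-Lk}e^{1/2}.$$
Markov's inequality gives $\mathbb P[V>\Lambda2^{-L}]\le2\Lambda^{-r/2}$.

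For any $A$ with $V\le\Lambda2^{-L}$, Hoeffding's inequality over $F$ gives
$$\mathbb P_F[|Z|>\sigma]\le2\exp\Big(-\frac{\sigma^22^{r+L}}{2\Lambda}\Big)=2e^{-\Lambda r/2}\le2\Lambda^{-r/2}.$$
Lemma 4, with $\varepsilon_0=1/2$ and $\beta=4\Lambda^{-r/2}$, now yields
$$q\ge\Lambda^{r/2}/16\ge\tau^{-\log_2\Lambda}/16 .\qquad∎$$
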